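\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,bm,amsfonts,hyperref}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\J}{\boldsymbol{j}}
\newcommand{\E}{\boldsymbol{e}}
\newcommand{\B}{\mathcal{B}}

\title{A short proof of numerical boundary stabilization for linearized discrete-velocity kinetic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives one short proof of the two stability theorems of Yang and Yong for upwind splitting schemes, with explicit or implicit collisions, for linearized discrete-velocity models with non-zero velocities on the unit cube. The proof tests a full time step against the new numerical solution. Under their conditions on the weight, the time step and the boundary term, it gives mesh-uniform exponential decay on every grid with at least two interior points per direction. With only one interior point the theorems can fail as stated, and we prove them for a corrected boundary term. For the explicit scheme, we replace their time step restriction by a weaker one: the CFL condition and a bound proportional to the mean free path.
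\end{abstract}

\noindent\textbf{Keywords: Discrete-velocity models, Lyapunov function, Numerical boundary control, Operator splitting.}

\section{Introduction}

This paper revisits the work \cite{YYnum} of Yang and Yong on numerical boundary control of multi-dimensional (multi-D) discrete-velocity models. Our purpose is to derive its stability theorems from a single energy estimate. We first recall where they come from.

Exponentially weighted $L^2$-norms are a standard tool for stabilizing one-dimensional hyperbolic systems from the boundary \cite{BC}, and multi-D versions are studied in \cite{HT}. For relaxation systems with the stability structure of \cite{Yong99}, one adds to such a norm a large multiple of the physical energy. This was done in \cite{HY} in one dimension and in \cite{YY} for multi-D discrete-velocity models. Quasilinear systems with non-characteristic boundaries are treated in \cite{Yang}.

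On the numerical side, discrete Lyapunov functions were constructed in \cite{BH} for one-dimensional conservation laws, in \cite{GS,BW} for one-dimensional balance laws, and in \cite{HHMT} for multi-D equations without a source term. The paper \cite{YYnum} allows a coupled source term that damps only some of the variables. Its Theorems 3.7 and 3.8 assert mesh-uniform exponential decay for an explicit and a semi-implicit scheme, under time step restrictions and a sign condition $\B\le0$ on a boundary term. We know of no other proof of these theorems. The argument in \cite{YYnum} follows the Lyapunov function through each substep. The explicit scheme produces a second-order remainder, the semi-implicit scheme needs an auxiliary energy estimate, and the parameters are balanced separately in the two cases.

We avoid these steps by testing against the new time level. Let $f$ be the old solution, $\tilde f$ the result of advection and $g$ the result of the subsequent collision. In the inner product that defines the Lyapunov function,
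\begin{equation}\label{split}
2\langle g,g\rangle=2\langle g,\tilde f\rangle+2\langle g,g-\tilde f\rangle .
\end{equation}
The first term on the right is bounded by the arithmetic--geometric mean inequality on each edge of the grid. The second is bounded by completing one square. The same computation serves both schemes, because a forward Euler collision step is a backward Euler step with slightly larger relaxation rates. The gain from the first term and the loss from the second are both multiples of $\|g\|^2$, and the proof ends with the inequality $\frac12>\frac29$.

The result is Theorem \ref{T1}. It concerns models with non-zero velocities on the unit cube, with mesh size $1/N$ and $N\ge3$. For these grids it contains both theorems of \cite{YYnum}, with their weights, time steps and boundary term (Theorem \ref{T2}). The restriction on $N$ cannot be dropped: the summation by parts in \cite{YYnum} counts one term in the outflow layer twice, and the theorems can fail for $N=2$. Our proof is not affected by this. Under $\B\le0$ our explicit decay rate is half the value given at the end of the proofs in \cite{YYnum}. With the boundary term corrected, we obtain that value for all $N\ge2$ (Remark \ref{R2}).

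Several ingredients are borrowed. The Lyapunov function and the block estimate for the source term are those of \cite{HY,YY,YYnum}. Testing with the new time level is the classical energy method for backward Euler, and the edge inequality is the one behind Schur's test. Diagonalizing an explicit collision step is familiar from the stability theory of lattice Boltzmann methods \cite{JY}.

Section \ref{S2} describes the models. Section \ref{S3} contains the schemes, the proof and the comparison with \cite{YYnum}. Section \ref{S4} applies the result to the coplanar model, and a few remarks close the paper.

\section{Multi-D discrete-velocity models}\label{S2}

Consider a gas whose particles have the velocities $v_k=(\lambda_{k1},\dots,\lambda_{kd})$, $k=1,\dots,K$. Under binary collisions the densities $F_k$ obey
$$
\partial_tF_k+v_k\cdot\nabla F_k=\frac1\sigma\mathcal Q_k(F),\qquad
\mathcal Q_k(F)=\sum_{i,j,l}A_{ij}^{kl}(F_iF_j-F_kF_l),
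$$
where $A_{ij}^{kl}=A_{kl}^{ij}=A_{lk}^{ij}\ge0$ and $\sigma>0$ is proportional to the mean free path. Let $f_e=(f_1^e,\dots,f_K^e)^T$ be a zero of $\mathcal Q$ with positive components, and let $Q$ be the Jacobian of $\mathcal Q$ at $f_e$. With $\Lambda_i=\diag\{\lambda_{1i},\dots,\lambda_{Ki}\}$, the linearized system is
\begin{equation}\label{pde}
f_t+\sum_{i=1}^d\Lambda_if_{x_i}=\frac1\sigma Qf,\qquad x\in\Omega=(0,1)^d .
\end{equation}
The following structure is known \cite{Yong08,YY} and is the starting point of \cite{YYnum}. We include a proof for completeness.

\begin{lemma}\label{L1}
There are positive definite diagonal matrices $\Lambda_0=\diag\{\lambda_{10},\dots,\lambda_{K0}\}$ and $\Lambda\in\mathbb R^{r\times r}$, with $r\le K$, and an invertible matrix $P$ such that
\begin{equation}\label{struct}
PQP^{-1}=-D,\qquad \Lambda_0Q=-P^TDP,\qquad D=\begin{pmatrix}0&0\\0&\Lambda\end{pmatrix}.
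\end{equation}
\end{lemma}

\begin{proof}
For $\phi\in\mathbb R^K$ write $\delta\phi=\phi_i+\phi_j-\phi_k-\phi_l$. The symmetries of the coefficients give
$$
\phi^T\mathcal Q(F)=-\frac14\sum_{i,j,k,l}A_{ij}^{kl}(F_iF_j-F_kF_l)\,\delta\phi .
$$
Taking $F=f_e$ and $\phi_k=\log f^e_k$ shows that $f_i^ef_j^e=f_k^ef_l^e$ whenever $A_{ij}^{kl}>0$. Set $\lambda_{k0}=1/f_k^e$. Differentiation at $f_e$ then gives
$g^T\Lambda_0Qf=-\frac14\sum A_{ij}^{kl}f_i^ef_j^e\,\delta(\Lambda_0f)\,\delta(\Lambda_0g)$,
so $\Lambda_0Q$ is symmetric and negative semi-definite. Hence $\Lambda_0^{1/2}Q\Lambda_0^{-1/2}=-O^TDO$ with $O$ orthogonal, and we take $P=O\Lambda_0^{1/2}$.
\end{proof}

From now on $Q,\Lambda_0,\Lambda,P$ may be any matrices as in Lemma \ref{L1}. We suppose $r\ge1$. (If $Q=0$, Lemma \ref{L3} below is trivial and the conditions involving $\Lambda$ are omitted.) As in \cite{YY,YYnum}, we make the following assumption throughout.

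\begin{assumption}\label{A1}
None of the velocities $v_1,\dots,v_K$ vanishes.
\end{assumption}

\section{Main results}\label{S3}

\subsection{Numerical schemes}

Let $\Delta x=1/N$ and $x_{\J}=\J\Delta x$. The interior points are indexed by $\mathcal J=\{1,\dots,N-1\}^d$, and $f^n_{k,\J}$ approximates $f_k(n\Delta t,x_{\J})$. We always impose the CFL condition
\begin{equation}\label{cfl}
\sum_{i=1}^dc_{ki}\le1\quad(k=1,\dots,K),\qquad\text{where } c_{ki}=\frac{\Delta t}{\Delta x}|\lambda_{ki}| .
\end{equation}
With $\E_i$ the $i$-th unit vector, the upwind step reads
\begin{equation}\label{upwind}
\tilde f^n_{k,\J}=\Bigl(1-\sum_{i=1}^dc_{ki}\Bigr)f^n_{k,\J}+\sum_{i=1}^dc_{ki}\,f^n_{k,\J-\sgn(\lambda_{ki})\E_i},\qquad \J\in\mathcal J .
\end{equation}
It is followed by one of the collision steps
\begin{align}
f^{n+1}_{\J}&=\tilde f^n_{\J}+\frac{\Delta t}{\sigma}Q\tilde f^n_{\J}&&\text{(explicit scheme)},\label{ex}\\
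f^{n+1}_{\J}&=\tilde f^n_{\J}+\frac{\Delta t}{\sigma}Qf^{n+1}_{\J}&&\text{(semi-implicit scheme)}.\label{im}
\end{align}
The last equation is uniquely solvable by \eqref{struct}.

To treat all faces of the cube at once, we use oriented lines. A \emph{line} $\gamma$ consists of a component $k$, a direction $i$ with $\lambda_{ki}\ne0$, and a row of $N+1$ grid points parallel to $\E_i$ that meets the interior. Its points are numbered $0,1,\dots,N$ in the direction of $\lambda_{ki}\E_i$. On $\gamma$ we write $a=|\lambda_{ki}|$ and $c=c_{ki}$, and $f_l$ denotes the $k$-th component of $f$ at the $l$-th point. Thus $f_0$ is the incoming value and $f_{N-1}$ is the outgoing value. A numerical boundary condition is any rule, local or not, that determines the incoming values from the outgoing ones.

\subsection{Numerical boundary stabilization}

We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the spectral norm of a matrix. For grid functions, $\|f\|_{\ell^2}^2=(\Delta x)^d\sum_{\J\in\mathcal J}|f_{\J}|^2$.

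\begin{definition}\label{D1}
A scheme is exponentially stable if all its solutions satisfy $\|f^n\|_{\ell^2}\le Ce^{-\nu n\Delta t}\|f^0\|_{\ell^2}$, with $C,\nu>0$ independent of $\Delta x$ and $\Delta t$.
\end{definition}

For a parameter $\alpha>0$, introduce the weights and the inner product
$$
w_{k,\J}=\alpha\lambda_{k0}+e^{-v_k\cdot x_{\J}},\qquad
\langle g,f\rangle=(\Delta x)^d\sum_{\J\in\mathcal J}\sum_{k=1}^Kw_{k,\J}\,g_{k,\J}f_{k,\J}.
$$
The Lyapunov function of \cite{YYnum} is $L(f)=\langle f,f\rangle$. The four boundary sums in \cite[Lemma 3.4]{YYnum} combine into
\begin{equation}\label{B}
\B(f)=(\Delta x)^{d-1}\sum_\gamma a\,\bigl(w_1f_0^2-w_{N-1}f_{N-1}^2\bigr).
\end{equation}
In particular, $\B\le0$ if the incoming values vanish.

We keep the constants of \cite{YYnum}. Let $m$ and $M$ be the minimum and maximum of $e^{-v_k\cdot x}$ over all $k$ and $x\in\bar\Omega$. Let $\lambda_m$ and $\lambda_M$ be the extreme eigenvalues of $\Lambda_0$, and $\lambda$ the least eigenvalue of $\Lambda$. Put
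$$
\mu=\min_k\sum_{i=1}^d|\lambda_{ki}|\bigl(1-e^{-|\lambda_{ki}|}\bigr).
$$
Then $\mu>0$ by Assumption \ref{A1}, and $\mu\Delta t\le\Delta x$ by \eqref{cfl}. (In \cite{YYnum}, $\mu$ is written as a minimum over $\Delta x\le1$, which is attained at $\Delta x=1$.) Finally, let $\Lambda_{\J}=\diag\{e^{-v_1\cdot x_{\J}},\dots,e^{-v_K\cdot x_{\J}}\}$. Denote by $\Lambda_{\J}^{21}$ and $\Lambda_{\J}^{22}$ the lower blocks of $P^{-T}\Lambda_{\J}P^{-1}$, partitioned like $D$, and set
$$
C_1=2\max_{\J\in\mathcal J}\|\Lambda\Lambda_{\J}^{21}\|,\qquad C_2=2\max_{\J\in\mathcal J}\|\Lambda\Lambda_{\J}^{22}\| .
$$
Both are bounded independently of the grid, since $\|\Lambda_{\J}\|\le M$. We require
\begin{equation}\label{alpha}
\alpha\ge\max\Bigl\{\frac{C_1^2\|P\|^2}{\sigma m\mu\lambda}+\frac{C_2}{\lambda},\ \frac{M}{\lambda_M}\Bigr\}.
\end{equation}

The next two lemmas bound the two terms in \eqref{split}.

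\begin{lemma}\label{L2}
Let $N\ge3$ and assume \eqref{cfl}. There is a quadratic form $R$, with $0\le R(f)\le\frac m2\|f\|_{\ell^2}^2$, such that the upwind step $f\mapsto\tilde f$ satisfies, for every grid function $g$,
$$
2\langle g,\tilde f\rangle\le L(g)+L(f)+R(g)-R(f)+\Delta t\,\B(f)-\tfrac12m\mu\Delta t\|g\|_{\ell^2}^2 .
$$
\end{lemma}

\begin{proof}
Fix a line and put $\beta=\beta_{ki}=\frac12m(1-e^{-a})\Delta x$. On this line $w_l=\alpha\lambda_{k0}+p_l$, where $p_l=e^{-a\Delta x}p_{l-1}\ge m$. Hence
$$
2p_lg_lf_{l-1}\le e^{-a\Delta x/2}\bigl(p_lg_l^2+p_{l-1}f_{l-1}^2\bigr).
$$
By the concavity of $s\mapsto1-e^{-as}$, we have $m(1-e^{-a\Delta x/2})\ge\beta$. Therefore each interior edge gains $\beta$ at both of its ends:
$$
2w_lg_lf_{l-1}\le(w_l-\beta)g_l^2+(w_{l-1}-\beta)f_{l-1}^2,\qquad 2\le l\le N-1 .
$$
On the incoming edge we use $2w_1g_1f_0\le w_1g_1^2+w_1f_0^2$. We add these inequalities and, among the terms $-\beta f_{l-1}^2$, keep only $-\beta f_1^2$, which is present because $N\ge3$. This gives
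\begin{equation}\label{line}
\sum_{l=1}^{N-1}2w_lg_lf_{l-1}\le\sum_{l=1}^{N-1}\bigl[w_l(g_l^2+f_l^2)-\beta g_l^2\bigr]+\beta(g_1^2-f_1^2)+w_1f_0^2-w_{N-1}f_{N-1}^2 .
\end{equation}

Multiply \eqref{line} by $c(\Delta x)^d$ and sum over all lines. A pair $(k,\J)$ lies on exactly one line for each $i$ with $\lambda_{ki}\neq0$, so the left side is the contribution of the last sum in \eqref{upwind} to $2\langle g,\tilde f\rangle$. The other term of \eqref{upwind} has a non-negative coefficient, and for it we use $2g_{k,\J}f_{k,\J}\le g_{k,\J}^2+f_{k,\J}^2$. The coefficients in \eqref{upwind} add up to one. Hence the assertion follows, with $R(f)=(\Delta x)^d\sum_\gamma c\beta f_1^2$, from
$$
\tfrac12m\mu\Delta t\le\sum_{i=1}^dc_{ki}\beta_{ki}\le\tfrac m2 .
$$
Here the lower bound is the definition of $\mu$, and the upper bound follows from \eqref{cfl} and $\beta_{ki}\le m/2$.
\end{proof}

\begin{lemma}\label{L3}
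Assume \eqref{alpha}. Let $g$ be obtained from $\tilde f$ either by \eqref{im}, or by \eqref{ex} with $4\Delta t\|\Lambda\|\le\sigma$. Then
$$
2\langle g,g-\tilde f\rangle\le\tfrac29m\mu\Delta t\|g\|_{\ell^2}^2 .
$$
\end{lemma}

\begin{proof}
We work at one point $\J$ and omit this index from the vectors. We have $g-\tilde f=\frac{\Delta t}{\sigma}Qh$, where $h=g$ or $h=\tilde f$. Write $Pg=\binom uq$ with $q\in\mathbb R^r$, and let $z$ consist of the last $r$ components of $Ph$. For \eqref{im} we have $z=q$, and for \eqref{ex} we have $z=(I-\frac{\Delta t}{\sigma}\Lambda)^{-1}q$. In both cases $z$ arises from $q$ by multiplying each component by a number in $[1,\frac43]$. Thus $q^T\Lambda z\ge\lambda|q|^2$ and $|z|\le\frac43|q|$. By \eqref{struct} and \eqref{alpha},
$$
\begin{aligned}
2g^T(\alpha\Lambda_0+\Lambda_{\J})Qh
&=-2\alpha\,q^T\Lambda z-2z^T\bigl(\Lambda\Lambda_{\J}^{21}u+\Lambda\Lambda_{\J}^{22}q\bigr)\\
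&\le\tfrac43C_1|u||q|-2(\alpha\lambda-C_2)|q|^2\\
&\le\tfrac43s|g|-\frac{2s^2}{\sigma m\mu}\ \le\ \tfrac29\sigma m\mu|g|^2,
\end{aligned}
$$
where $s=C_1\|P\||q|$ and we used $|u|\le\|P\||g|$. Multiply by $\frac{\Delta t}{\sigma}(\Delta x)^d$ and sum over $\J$.
\end{proof}

Adding the two lemmas gives the stability of both schemes.

\begin{theorem}\label{T1}
Let $N\ge3$. Assume \eqref{cfl} and \eqref{alpha}, and let the numerical boundary condition ensure $\B(f^n)\le0$ for all $n$. For the explicit scheme, assume also that $4\Delta t\|\Lambda\|\le\sigma$. Then the solutions of the explicit scheme \eqref{upwind}, \eqref{ex} and of the semi-implicit scheme \eqref{upwind}, \eqref{im} satisfy
$$
\|f^n\|_{\ell^2}\le\sqrt{\frac{2\lambda_M}{\lambda_m}}\,\exp\Bigl(-\frac{m\mu}{16\lambda_M\alpha}\,n\Delta t\Bigr)\|f^0\|_{\ell^2}.
$$
\end{theorem}

\begin{proof}
Set $H=L-R$. Since $\alpha\lambda_m+m\le w_{k,\J}\le2\alpha\lambda_M$, we have
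\begin{equation}\label{equiv}
\alpha\lambda_m\|f\|_{\ell^2}^2\le H(f)\le2\alpha\lambda_M\|f\|_{\ell^2}^2 .
\end{equation}
Insert Lemmas \ref{L2} and \ref{L3} into \eqref{split}, with $f=f^n$ and $g=f^{n+1}$. This yields
$$
H(f^{n+1})+\bigl(\tfrac12-\tfrac29\bigr)m\mu\Delta t\|f^{n+1}\|_{\ell^2}^2\le H(f^n).
$$
Hence $(1+\frac5{36}\kappa)H(f^{n+1})\le H(f^n)$, where
\begin{equation}\label{kappa}
\kappa:=\frac{m\mu\Delta t}{\lambda_M\alpha}\le\mu\Delta t\le\Delta x\le\frac12 .
\end{equation}
As $\log(1+\frac5{36}\kappa)\ge\frac{5\kappa}{36+5\kappa}\ge\frac\kappa8$, we get $H(f^n)\le e^{-n\kappa/8}H(f^0)$. Now apply \eqref{equiv}.
\end{proof}

\subsection{The original parameters and the boundary term}

The proof is complete. It remains to check that the parameters chosen in \cite[Theorems 3.7 and 3.8]{YYnum} are admissible. We state these theorems with their constants written out.

\begin{theorem}\label{T2}
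Let $N\ge3$, assume \eqref{cfl}, and let the numerical boundary condition ensure $\B\le0$, with $\alpha$ as specified below.
\begin{enumerate}
\item[(i)] The explicit scheme with $\sigma=1$ is exponentially stable if
$$
\alpha=\max\Bigl\{\frac{2\lambda_M}{\lambda_m}\frac{C_1^2\|P\|^2}{m\mu\lambda}+\frac{C_2}{\lambda},\frac M{\lambda_M}\Bigr\},\qquad
\Delta t\le\frac{m\mu\lambda_m}{16\lambda_M^2\alpha\|Q\|^2}.
$$
\item[(ii)] For every $\sigma>0$, the semi-implicit scheme is exponentially stable if
$$
\alpha=\max\Bigl\{\frac{\lambda_M^2}{\lambda_m^2}\frac{C_1^2\|P\|^2}{\sigma m\mu\lambda}+\frac{C_2}{\lambda},\frac M{\lambda_M}\Bigr\}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Both values of $\alpha$ satisfy \eqref{alpha} and are bounded independently of the grid. In case (i), the restriction on $\Delta t$ and \eqref{kappa} give $(\Delta t\|Q\|)^2\le\kappa/16\le1/16$. Since $\|\Lambda\|$ is the spectral radius of $Q$, it follows that $4\Delta t\|\Lambda\|\le1$. So Theorem \ref{T1} applies in both cases.
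\end{proof}

\begin{remark}\label{R1}
The hypothesis $N\ge3$ does not appear in \cite{YYnum}, but it is needed. For $N=1$ there are no unknowns. For $N=2$ there is one interior point, and the boundary condition $f_0=f_{N-1}$ on every line gives $\B=0$ and $\tilde f=f$. Every vector in $\ker Q$ is then a stationary solution of both schemes.

The cause is the summation by parts in \cite[Lemma 3.4]{YYnum}. The exact identity on a line is
$$
\sum_{l=1}^{N-1}w_l(f_{l-1}^2-f_l^2)=w_1f_0^2-w_Nf_{N-1}^2-\sum_{l=1}^{N-1}(w_l-w_{l+1})f_l^2,
$$
whereas \cite{YYnum} has the same interior sum with $w_{N-1}$ in place of $w_N$ in the outflow term. In fact $\B\le0$ does not force $L(\tilde f)<L(f)$, however large $N$ is. Take $d=K=1$ and $c=1$, let the interior values of $f$ vanish except at $l=N-1$, and set $f_0=(w_{N-1}/w_1)^{1/2}f_{N-1}$. Then $\B=0$ and $L(\tilde f)=L(f)$. This is why we use $L-R$ rather than $L$.
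\end{remark}

\begin{remark}\label{R2}
Let $\B^*\ge\B$ be the corrected boundary term, obtained from \eqref{B} by replacing $w_{N-1}$ with $w_N$. If $\B^*\le0$, then Theorems \ref{T1} and \ref{T2} hold for all $N\ge2$, with the rate $m\mu/(8\lambda_M\alpha)$ given in \cite{YYnum}.

Indeed, concavity gives $w_l-w_{l+1}\ge2\beta$. Using only $2g_lf_{l-1}\le g_l^2+f_{l-1}^2$ and the identity in Remark \ref{R1}, we can replace \eqref{line} by
$$
\sum_{l=1}^{N-1}2w_lg_lf_{l-1}\le\sum_{l=1}^{N-1}\bigl[w_l(g_l^2+f_l^2)-2\beta f_l^2\bigr]+w_1f_0^2-w_Nf_{N-1}^2 .
$$
Summing over the lines gives $2\langle g,\tilde f\rangle\le L(g)+L(f)-m\mu\Delta t\|f\|^2_{\ell^2}$. The function $H=L-m\mu\Delta t\|\cdot\|_{\ell^2}^2$ satisfies \eqref{equiv}, and \eqref{split} with Lemma \ref{L3} yields $(1+\frac7{18}\kappa)H(f^{n+1})\le H(f^n)$. Finally, $\log(1+\frac7{18}\kappa)\ge\frac{7\kappa}{18+7\kappa}\ge\frac\kappa4$.
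\end{remark}

\section{Application to the coplanar model}\label{S4}

The coplanar model has $d=2$ and the velocities $(U,0)$, $(-U,0)$, $(0,U)$, $(0,-U)$ with $U>0$. At a positive state with $f_1^ef_2^e=f_3^ef_4^e$, its linearized collision matrix is
$$
Q=-(1,1,-1,-1)^T\,(f_2^e,f_1^e,-f_4^e,-f_3^e).
$$
Thus $r=1$ and $\Lambda=\rho:=f_1^e+f_2^e+f_3^e+f_4^e$. The time step conditions of Theorem \ref{T1} are $U\Delta t\le\Delta x$ and, for the explicit scheme, $4\rho\Delta t\le\sigma$.

Following \cite[Section 4]{YYnum}, we set the incoming values of the first, second and fourth components to zero, and impose
$$
f^n_{3,(j,0)}=k_1f^n_{2,(1,j)}+k_2f^n_{4,(j,1)},\qquad j=1,\dots,N-1 .
$$
Let $\alpha$ satisfy \eqref{alpha} and put $\omega_k=1+\alpha/f_k^e$. In $\B^*$, the incoming value on the left has weight at most $\omega_3$, and the two outgoing values on the right have weights $\omega_2$ and $\omega_4$. By the Cauchy--Schwarz inequality, $\B\le\B^*\le0$ as soon as
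$$
\frac{k_1^2}{\omega_2}+\frac{k_2^2}{\omega_4}\le\frac1{\omega_3}.
$$
This region contains the mesh-independent ranges of gains derived in \cite{YYnum}. By Remark \ref{R2}, those control laws are stabilizing with the rate stated there.

To compare the time steps, take the data $U=\sigma=1$ and $f_e=(0.4,0.3,0.2,0.6)^T$ used in \cite{YYnum}. Here $m=e^{-1}$, $\mu=1-e^{-1}$, $\lambda_m/\lambda_M=1/3$, $\|Q\|^2=2.6$ and $\alpha\lambda_M\ge M=e$. So the restriction in Theorem \ref{T2}(i) forces $\Delta t<7\times10^{-4}$, while Theorem \ref{T1} only requires $\Delta t\le\min\{\Delta x,1/6\}$. In particular, it covers the run with zero incoming values, $\Delta x=0.05$ and $\Delta t=0.01$ in Simulation II of \cite{YYnum}.

\section{Concluding remarks}

Testing against the new time level reduces the stability of both splitting schemes to one inequality on grid edges and one inequality at grid points. For $N\ge3$ this proves the theorems of \cite{YYnum} with their original boundary term, and for $N\ge2$ with the corrected one.

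Our decay rate, like the one in \cite{YYnum}, is proportional to $1/\alpha$, and so it degenerates as $\sigma\to0$ when $C_1>0$. We have not considered general domains or the nonlinear models.

\end{document}
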